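\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\yref}{y_{\mathrm{ref}}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\con}{con}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

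\title{Funnel control on Riemannian manifolds\\ beyond the injectivity radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study funnel control of uncertain systems of arbitrary relative degree with output on a Riemannian manifold. We assume a sign-definite input gain of unknown sign, measured output derivatives, internal dynamics without finite escape time, and compact closed funnel slices. The known bound on the funnel radius, the injectivity radius, is replaced by the cell radius, below which all balls around the reference are diffeomorphic to Euclidean space. One smooth memoryless feedback serves all locally Lipschitz references and radii within this bound. For relative degree one, the bound is sharp at every point. For controllers with memory whose closed loop depends continuously on the initial output, the sharp bound is the contractibility radius, for every relative degree. Finally, an explicit dynamic controller, initialised according to the initial output, needs no bound on the radius.
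\end{abstract}

\section{Introduction}

Let $(M,g)$ be a connected Riemannian manifold without boundary, of dimension $n\geq1$ and with distance $d$. We study systems of relative degree $r\geq 1$ with output $y\in M$,
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot y&=v_1,\qquad D_tv_i=v_{i+1}\quad(1\leq i<r),\\
v_r&=f(t,\xi,\eta)+B(t,\xi,\eta)u,\qquad \dot\eta=h(t,\xi,\eta).
\end{aligned}
\end{equation}
Here $D_t$ is the covariant derivative along $y$. The measured state $\xi=(y,v_1,\dots,v_{r-1})$ lies in the Whitney sum $J$ of $r-1$ copies of $\mathcal TM$, the internal state $\eta$ lies in a manifold $H$, and the input $u$ lies in a vector bundle $E\to M$. The maps $f$, $B$, $h$ are continuous and unknown. For $r=1$, the output equation is $\dot y=f+Bu$. Given a reference $\yref$ and a radius $\psi>0$, we seek a feedback under which solutions are global and stay in the funnel
\begin{align*}
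\mathcal D:=\set{(t,y)\in[0,\infty)\times M\mid d(\yref(t),y)<\psi(t)}.
\end{align*}

For $M=\R^n$, this is achieved by the funnel controller of \cite{IRS02}; see \cite{BIR21} for arbitrary relative degree and unknown control direction. Kirchhoff and Berger \cite[Theorem 5.5]{KB26} treat Riemannian manifolds for $r=1$, without internal dynamics, under the condition
\begin{align}\label{eq:old}
\psi(t)<\inj(\yref(t)),
\end{align}
where $\inj$ is the injectivity radius. They leave higher relative degree open. Kirchhoff \cite{K26} sketches an extension, for $\dot y=f(y)+u$, to funnels in which each point is joined to the reference by a unique geodesic. Both controllers push along that geodesic.

We determine how far \eqref{eq:old} can be relaxed. Let $\cell(q)$ and $\con(q)$ be the largest radii below which all open balls around $q$ are diffeomorphic to $\R^n$ and contractible, respectively. Assume that $\yref$ and $\psi$ are locally Lipschitz, the closed funnel slices are compact, $B$ is sign-definite after a known input transformation, and $\eta$ has no finite escape time. We prove the following.
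\begin{enumerate}[(1)]
\item For each $r$, one smooth memoryless feedback achieves the objective whenever $\psi(t)\leq\cell(\yref(t))$. For $r=1$, this bound cannot be raised at any point, even with continuous feedback that uses the model and the future of the funnel (Theorem~\ref{thm:static}).
\item With two scalar controller states, the bound becomes $\psi(t)\leq\con(\yref(t))$. For every $r$, this is sharp among controllers whose closed loop depends continuously on the initial output (Theorem~\ref{thm:dynamic}).
\item If the initial controller state may be chosen according to the initial output, then an explicit smooth controller works without a bound on $\psi$ (Theorem~\ref{thm:chain}).
\end{enumerate}
The three controllers use only the present values of $\yref$ and $\psi$. Their uniform margins to the funnel boundary require no curvature bounds. The improvement over \eqref{eq:old} can be infinite: on the Heisenberg group, $\inj\leq2\pi$ and $\cell=\infty$.

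Several ingredients are borrowed. The error recursion follows Bechlioulis and Rovithakis \cite{BR14}. Oscillating gains and weights that vanish initially are used as in \cite{BIR21}. Mehdifar et al.\ \cite{MLBD24} use the gradient of a single constraint function on $\R^n$ as a virtual velocity, under a hypothesis on its critical points. Our main task is to construct such a function from the topology of the balls, for all centres and radii at once. The obstructions adapt classical arguments on domains of attraction \cite{W67,BB00}.

\section{Reminder on geometric and topological notions}

We write $\Ball(q,\rho)=\set{d(q,\cdot)<\rho}$, $\overline\Ball(q,\rho)=\set{d(q,\cdot)\leq\rho}$ and $\N=\set{1,2,\dots}$. Completeness of $M$ is not assumed. The function $\inj:M\to(0,\infty]$ is continuous, and $d^2$ is smooth on $\set{(q,y)\mid d(q,y)<\inj(q)}$; see \cite[Chapter 10]{Bou23}. On this set, away from the diagonal, the gradient of $d$ in either argument is a unit vector.

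\begin{definition}
A \textit{cell} is a manifold diffeomorphic to a Euclidean space. The \textit{cell radius} $\cell(q)$ is the largest $R\in(0,\infty]$ such that $\Ball(q,\rho)$ is a cell for all $0<\rho<R$. The \textit{contractibility radius} $\con(q)$ is the largest $R\in(0,\infty]$ such that $\Ball(q,\rho)$ is contractible for all $0<\rho<R$.
\end{definition}

Clearly $\inj\leq\cell\leq\con$. We use the following known results.

\begin{theorem}\label{thm:known}
\begin{enumerate}[(i)]
\item (Brown--Stallings, \cite[Lemma 3]{Mil64}.) A manifold in which every compact set lies in an open subset that is a cell is itself a cell.
\item (Stallings \cite{Sta62}.) A product of two contractible open manifolds of positive dimensions is a cell if its dimension is at least five.
\item (Kamke, \cite[Theorem II.3.2]{Har02}.) Let continuous time-dependent vector fields $Y_k$ converge locally uniformly to $Y$ on an open set, and let $y_k$ be maximal solutions for $Y_k$ whose initial data converge in that set. Then a subsequence of $(y_k)$ converges to a maximal solution $y$ of the limit problem: on each compact subinterval of the domain of $y$, its terms are eventually defined and converge uniformly.
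\item Every open cover of a $k$-manifold has a locally finite refinement by relatively compact open sets whose closures still refine the cover, and which splits into $k+1$ families of pairwise disjoint sets.
\end{enumerate}
\end{theorem}

Statement (iii) passes from Euclidean space to manifolds by means of a tubular neighbourhood. For (iv), take a sufficiently fine triangulation and the open stars of the vertices of its barycentric subdivision. Sort the stars by the dimension of the simplex of which the vertex is the barycentre.

By (ii) for $n\geq3$, and by the classification of curves and surfaces for $n\leq2$, a ball $\Ball(q,\rho)$ is contractible if and only if $\R^2\times\Ball(q,\rho)$ is a cell. Put
\begin{align*}
P&:=\set{p=(q,\rho)\in M\times(0,\infty)\mid \overline\Ball(q,\rho)\text{ is compact}},\\
Q_0&:=\set{(q,\rho)\in P\mid\rho\leq\cell(q)},\qquad
Q_2:=\set{(q,\rho)\in P\mid\rho\leq\con(q)}.
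\end{align*}
Thus, for $\ell\in\set{0,2}$, a point $(q,\rho)\in P$ belongs to $Q_\ell$ if and only if $\R^\ell\times\Ball(q,\rho')$ is a cell for all $0<\rho'<\rho$.

For a manifold $M'$, we call $K\subseteq P\times M'$ \textit{proper} if $K\cap(C\times M')$ is compact for every compact $C\subseteq P$. The fibre of $K$ over $p$ is denoted by $K_p$.

\begin{lemma}\label{lem:P}
The set $P$ is open, the set $\set{(q,\rho,y)\in P\times M\mid d(q,y)\leq\rho}$ is proper, and $Q_0$ and $Q_2$ are closed in $P$.
\end{lemma}
\begin{proof}
Let $(q,\rho)\in P$. For small $\varepsilon>0$, the closed $3\varepsilon$-neighbourhood of $\overline\Ball(q,\rho)$ is compact. Since $d$ is a length metric, it contains $\overline\Ball(q,\rho+2\varepsilon)$, and hence $\overline\Ball(q',\rho')$ whenever $d(q,q')<\varepsilon$ and $\abs{\rho-\rho'}<\varepsilon$. This gives the first two claims.

Let $Q_\ell\ni(q_k,\rho_k)\to(q,\rho)\in P$, let $\rho'<\rho$, and let $K\subseteq\R^\ell\times\Ball(q,\rho')$ be compact. For a suitable $\rho''<\rho'$ and large $k$, we have $\rho''<\rho_k$ and
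\begin{align*}
K\subseteq\R^\ell\times\Ball(q_k,\rho'')\subseteq\R^\ell\times\Ball(q,\rho').
\end{align*}
The middle set is a cell, so the right one is a cell by Theorem~\ref{thm:known}(i).
\end{proof}

\section{The barrier as a design parameter}

Beyond the injectivity radius, the distance need not be differentiable. We replace it by a smooth function which may also depend on a controller state $z$ in a Riemannian manifold $Z$. The controller is memoryless if $Z$ is a point. Products carry the product metric. For a function $V(p,z,y)$, we write $\nabla V=(\nabla_zV,\nabla_yV)$ for the gradient in $(z,y)$ and $\partial_pV$ for the differential in $p$.

\begin{definition}\label{def:barrier}
Let $Q\subseteq P$ be closed and $\Omega\subseteq P\times Z\times M$ open. A smooth function $V:\Omega\to(0,\infty)$ is a \textit{barrier over $Q$} if, for each $j\in\N$, the set
\begin{align*}
\Sigma_j:=\set{(p,z,y)\in\Omega\mid p\in Q,\ V(p,z,y)\leq j}
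\end{align*}
has the following properties:
\begin{enumerate}[(B1)]
\item $\Sigma_j$ is proper;
\item there is $\theta_j<1$ with $d(q,y)\leq\theta_j\rho$ on $\Sigma_j$;
\item $\nabla V\neq0$ on $\Sigma_j\cap\set{V=j}$.
\end{enumerate}
A \textit{gain} for $V$ is a smooth function $\kappa:\Omega\to(0,\infty)$ such that, for all $j\in\N$,
\begin{align}\label{eq:gain}
\kappa\norm{\nabla V}^2>j^2\big(\norm{\partial_pV}+\norm{\nabla V}\big)\quad\text{on }\Sigma_j\cap\set{V=j}.
\end{align}
\end{definition}

A gain is always available. Take
\begin{align}\label{eq:kappa}
\kappa:=\frac{V^2\big(1+\norm{\partial_pV}^2+\norm{\nabla V}^2\big)}{\norm{\nabla V}^2+\sin^2(\pi V)}
\end{align}
and remove the zeros of the denominator from $\Omega$. By (B3), no point over $Q$ is removed.

\subsection{Barriers from the topology of the balls}

Fix $\ell\in\set{0,2}$. Let $\widehat M:=\R^\ell\times M$, with points $x=(z,y)$ and distance $\widehat d$. For $p=(q,\rho)$ put $o(p):=(0,q)\in\widehat M$, and let
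\begin{align*}
\Omega^a:=\big\{(q,\rho,z,y)\in P\times\widehat M\mid d(q,y)<a\rho\big\},\qquad 0<a\leq1.
\end{align*}
The next lemma places a smooth shell between two concentric balls, smoothly in centre and radius. It uses fibrewise engulfing, an idea found in Meigniez's work on submersions \cite{Mei02}. We give a direct proof, because $Q_\ell$ need not be a manifold and we need to know where the shell lies.

\begin{lemma}\label{lem:shell}
Let $0<a<a'<1$ and let $K\subseteq\Omega^a$ be proper. There are a proper set $K'\subseteq\Omega^{a'}$ and a smooth function $S:P\times\widehat M\to[0,1]$ such that $S=0$ on $K$ and, over $Q_\ell$,
\begin{align*}
S=1\ \text{ outside }K',\qquad \nabla S\neq0\ \text{ wherever }0<S<1.
\end{align*}
\end{lemma}
\begin{proof}
We compress $K$ into a thin tube around $o$ and pull back a radial function.

\textit{Step 1: local cells.} Choose $a=a_0<a_1<\dots<a_{n+2}=a'$. For $(q_0,\rho_0)\in Q_\ell$, the sets
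\begin{align*}
W_i:=\R^\ell\times\Ball\big(q_0,\tfrac12(a_{i-1}+a_i)\rho_0\big),\qquad 1\leq i\leq n+2,
\end{align*}
are cells. By the triangle inequality, $\Omega_p^{a_{i-1}}\subseteq W_i\subseteq\Omega_p^{a_i}$ for all $i$ and all $p$ in a neighbourhood of $(q_0,\rho_0)$. These neighbourhoods and $P\setminus Q_\ell$ form an open cover of the $(n+1)$-manifold $P$. Apply Theorem~\ref{thm:known}(iv) and discard the sets that miss $Q_\ell$. We obtain locally finite families $\mathcal U_1,\dots,\mathcal U_{n+2}$, each consisting of pairwise disjoint relatively compact open sets, which together cover $Q_\ell$. Each $U\in\mathcal U_i$ comes with an open cell $W_U\subseteq\widehat M$ such that
\begin{align}\label{eq:sandwich}
\Omega_p^{a_{i-1}}\subseteq W_U\subseteq\Omega_p^{a_i}\qquad\text{for all }p\in\overline U.
\end{align}
Choose smooth $\mu_U:P\to[0,1]$ with compact support in $U$ such that the interiors $O_U$ of the sets $\set{\mu_U=1}$ still cover $Q_\ell$.

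\textit{Step 2: the tube.} Fix a global chart $W_U\cong\R^{\ell+n}$ for each $U$. For $p\in\overline U$, let $Y_{U,p}$ be the vector field on $W_U$ that reads $x\mapsto o(p)-x$ in this chart. It vanishes at $o(p)$ with linearisation $-\mathrm{id}$. Hence the derivative of $\widehat d(o(p),\cdot)^2$ along $Y_{U,p}$ is $-2\widehat d^{\,2}+O(\widehat d^{\,3})$, uniformly in $p\in\overline U$. By local finiteness, there is a smooth function $\tau$ on $P$ with
\begin{align*}
0<\tau(p)<\min\set{a\rho,\inj(q)}
\end{align*}
such that this derivative is non-positive whenever $p\in\overline U$ and $\widehat d(o(p),x)\leq\tau(p)$. Put $N:=\{(p,x)\mid\widehat d(o(p),x)\leq\tau(p)/2\}$.

\textit{Step 3: compression.} Starting with $K_0:=K$, we construct fibre-preserving diffeomorphisms $\Phi_i$ of $P\times\widehat M$ and proper sets $K_i:=\Phi_i(K_{i-1})\subseteq\Omega^{a_i}$.

Let $U\in\mathcal U_i$. By \eqref{eq:sandwich} and properness, the fibres of $K_{i-1}$ over $\overline U$ and the points of $o(\overline U)$ lie in one closed coordinate ball $A_U\subseteq W_U$. Choose a smooth $\chi_U:\widehat M\to[0,1]$ with compact support in $W_U$ and $\chi_U=1$ on $A_U$. The field $\chi_UY_{U,p}$ is complete on $\widehat M$, and its forward flow maps $N_p$ into itself. On the convex set $A_U$, this flow reads $x\mapsto o(p)+e^{-t}(x-o(p))$. So there is $t_U>0$ such that the time-$t_U$ map sends $A_U$ into $N_p$ for every $p\in\overline U$.

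Over $p\in U\in\mathcal U_i$, let $\Phi_i$ be the flow map at time $\mu_U(p)t_U$. Over all other $p$, let it be the identity. This defines a diffeomorphism, since $\mathcal U_i$ is disjoint and locally finite. By \eqref{eq:sandwich}, it is the identity outside $\Omega^{a_i}$, so it preserves $\Omega^{a_i}$ and $\Omega^{a'}$. Moreover, $\Phi_i(N)\subseteq N$, and $K_i\subseteq N$ over $O_U$ for each $U\in\mathcal U_i$. Therefore $\Phi:=\Phi_{n+2}\circ\dots\circ\Phi_1$ preserves $\Omega^{a'}$, and $\Phi(K)\subseteq N$ over the open set $O:=\bigcup_UO_U\supseteq Q_\ell$.

\textit{Step 4: the function.} As $Q_\ell$ is closed, there is a smooth $\lambda:P\to[0,1]$ equal to $1$ on $Q_\ell$ and to $0$ outside $O$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ in between. Writing $\Phi(p,x)=(p,\Phi_p(x))$, put
\begin{align*}
S(p,x)&:=\lambda(p)\,\chi\big(\widehat d(o(p),\Phi_p(x))/\tau(p)\big),\\
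K'&:=\big\{(p,x)\mid\widehat d(o(p),\Phi_p(x))\leq\tau(p)\big\}.
\end{align*}
Since $\tau<a\rho$, the set $K'$ is the preimage under $\Phi$ of a proper subset of $\Omega^{a'}$. Hence it is proper and lies in $\Omega^{a'}$. Since $\tau<\inj(q)$, the function $S$ is smooth, and $\nabla S\neq0$ at the points over $Q_\ell$ with $0<S<1$. The remaining claims hold by construction.
\end{proof}

\begin{proposition}\label{prop:topological}
For $\ell\in\set{0,2}$, there is a barrier over $Q_\ell$ with $Z=\R^\ell$ and $\Omega=\Omega^1$.
\end{proposition}
\begin{proof}
Let $c_j:=1-2^{-j}$ and $C_j:=\set{(q,\rho,z,y)\in\Omega^1\mid\norm z\leq j,\ d(q,y)\leq c_{j-1}\rho}$. These sets increase with $j$, their interiors exhaust $\Omega^1$, and they are proper by Lemma~\ref{lem:P}. Put $G_0:=\emptyset$. Given a proper set $G_{j-1}\subseteq\Omega^{c_j}$, apply Lemma~\ref{lem:shell} with
\begin{align*}
K=G_{j-1}\cup C_j,\qquad a=c_j,\qquad a'=c_{j+1}.
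\end{align*}
Call the resulting function $S_j$, and put $G_j:=K\cup K'\subseteq\Omega^{c_{j+1}}$. Since $S_j=0$ on $C_j$, the sum
\begin{align*}
V:=\tfrac12+\sum_{j\in\N}S_j
\end{align*}
is locally finite on $\Omega^1$, hence smooth.

Consider points over $Q_\ell$. Outside $G_j$ we have $S_1=\dots=S_j=1$. Thus $\Sigma_j$ is a closed subset of $G_j$, which gives (B1), and (B2) with $\theta_j=c_{j+1}$. At a point where $V$ is an integer, $0<S_i<1$ for some $i$, so the point lies in $G_i\setminus G_{i-1}$. There $S_k=1$ for $k<i$ and $S_k=0$ for $k>i$. These are extreme values of $S_k$, so $\nabla V=\nabla S_i\neq0$.
\end{proof}

\subsection{An explicit barrier from broken geodesics}

The second construction joins the reference to the output by $m$ short links. It combines the broken geodesics of Morse theory \cite[\S16]{Mil63} with the idea of cascading auxiliary funnel systems, used for a different purpose in \cite{BerR18}.

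Let $m\in\N$ and $Z=M^{m-1}$. Write $z=(z_1,\dots,z_{m-1})$, $z_0:=q$ and $z_m:=y$. Let $b:(0,\infty)\times M\to(0,\infty)$ be smooth with
\begin{align}\label{eq:link}
b(\rho,x)\leq\rho/m,\qquad b(\rho,x)<\inj(x).
\end{align}
Define $s_i$ on $P\times Z\times M$, and $V$ on the set $\Omega$ where all $s_i<1$, by
\begin{align}\label{eq:chain}
s_i:=\frac{d(z_{i-1},z_i)^2}{b(\rho,z_{i-1})^2},\qquad V:=\frac12+\sum_{i=1}^m\frac{s_i}{1-s_i}.
\end{align}

\begin{proposition}\label{prop:chain}
The function $V$ in \eqref{eq:chain} is a barrier over $P$.
\end{proposition}
\begin{proof}
By \eqref{eq:link}, $V$ is smooth. On $\Sigma_j$ we have $s_i\leq j/(j+1)$ for all $i$. The triangle inequality gives (B2) with $\theta_j=\sqrt{j/(j+1)}$. The same bounds show that $\Sigma_j$ is closed in $P\times Z\times M$. Each $z_i$ is the image under $\exp_{z_{i-1}}$ of a vector of length at most $b(\rho,z_{i-1})$. So if $p$ ranges over a compact set, then by induction each $z_i$ stays in a compact set. This proves (B1).

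Suppose $\nabla V=0$. Only $s_m$ depends on $z_m$, so $\nabla_{z_m}s_m=0$, which forces $z_m=z_{m-1}$. Then $s_m$ attains its minimum, and its whole differential vanishes. The same argument applies in turn to $s_{m-1},\dots,s_1$. Hence $V=\frac12$, and (B3) follows.
\end{proof}

\section{Assumptions}

Our first assumption places no bound on the radius. Its compactness part is automatic if $M$ is complete or if \eqref{eq:old} holds.

\begin{assumption}\label{ass:command}
The curve $p(\cdot)=(\yref(\cdot),\psi(\cdot))$ is locally Lipschitz on $[0,\infty)$ and takes values in $P$.
\end{assumption}

The second is the definiteness condition of \cite{KB26}. As in the proof of \cite[Theorem 5.5]{KB26}, it is needed up to the funnel boundary.

\begin{assumption}\label{ass:sign}
There are a known smooth vector bundle morphism $\digamma:\mathcal TM\to E$ and a possibly unknown $\sigma\in\set{\pm1}$ such that
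\begin{align*}
\sigma g\big(X,B(t,\xi,\eta)\digamma X\big)>0
\end{align*}
whenever $d(\yref(t),y)\leq\psi(t)$ and $X\in\mathcal T_yM\setminus\set0$.
\end{assumption}

The third excludes finite escape of the internal state. It is void if $H$ is a point.

\begin{assumption}\label{ass:internal}
For all $0\leq t_0<T<\infty$, $\eta^0\in H$ and compact $K\subseteq J$, there is a compact $K'\subseteq H$ with the following property. If $t_0<T'\leq T$ and $\xi:[t_0,T')\to K$ is continuous, then every solution of $\dot\eta=h(t,\xi(t),\eta)$, $\eta(t_0)=\eta^0$, stays in $K'$.
\end{assumption}

The last assumption is used only for some of the bounds on the infinite horizon.

\begin{assumption}\label{ass:uniform}
For all $t_0\geq0$, $\eta^0\in H$ and $c>0$, there are $F,\gamma>0$ such that
\begin{align}\label{eq:bounds}
\norm{f}\leq F,\qquad \sigma g(X,B\digamma X)\geq\gamma\norm X^2\quad\text{for all }X\in\mathcal T_yM
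\end{align}
hold along every continuous $\xi:[t_0,\infty)\to J$ with $(t,y(t))\in\mathcal D$ and $\norm{v_i}\leq c$ for $i<r$, and every corresponding solution $\eta$ with $\eta(t_0)=\eta^0$.
\end{assumption}

\section{Funnel control beyond the injectivity radius}

We first show that every barrier yields a controller for every relative degree. We then insert the barriers constructed above and prove the converse statements.

\subsection{The controller associated with a barrier}

Let $V$ be a barrier with gain $\kappa$, both evaluated at $(p(t),z,y)$. Let $t_0\geq0$ be the initial time and $\varphi(t):=\tanh(t-t_0)$. The controller is
\begin{equation}\label{eq:controller}
\begin{aligned}
\dot z&=-\kappa\nabla_zV,& k_0&=V,& \alpha_1&=-\kappa\nabla_yV,\\
e_i&=\varphi(t)(v_i-\alpha_i),\quad& k_i&=\frac1{1-\norm{e_i}^2},\quad& \alpha_{i+1}&=-k_ie_i\quad(1\leq i<r),\\
u&=\cos(\pi k_{r-1})\,\digamma\alpha_r.
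\end{aligned}
\end{equation}
All $e_i$ and $\alpha_i$ lie in $\mathcal T_yM$. The formulas are smooth in $(t,p,z,\xi)$ on the set where $(p,z,y)\in\Omega$ and all $\norm{e_i}<1$. For $r=1$ the middle line is absent, and time enters only through $p(t)$.

\begin{proposition}\label{prop:closed}
Let $V$ be a barrier over $Q$ with gain $\kappa$. Let Assumptions~\ref{ass:command}--\ref{ass:internal} hold, with $p(t)\in Q$ for all $t$. For every initial datum with $(p(t_0),z(t_0),y(t_0))\in\Omega$, and with arbitrary $v_i(t_0)$ and $\eta(t_0)$, the closed loop \eqref{eq:plant}, \eqref{eq:controller} has a solution. Every maximal solution has the following properties.
\begin{enumerate}[(a)]
\item It exists on $[t_0,\infty)$, and for each $T>t_0$ there is $\theta(T)<1$ with
\begin{align*}
d(\yref(t),y(t))\leq\theta(T)\,\psi(t)\qquad\text{for all }t\in[t_0,T].
\end{align*}
\item If $\dot p$ is essentially bounded and, in case $r=1$, Assumption~\ref{ass:uniform} holds, then $\theta$ can be chosen independently of $T$.
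\item If $\dot p$ is essentially bounded, $p$ stays in a compact subset of $P$, and Assumption~\ref{ass:uniform} holds, then $z$, $\xi$ and $u$ stay in compact sets.
\end{enumerate}
\end{proposition}
\begin{proof}
The closed loop has a continuous right-hand side on the relatively open set
\begin{align*}
\mathcal O:=\set{(t,z,\xi,\eta)\mid t\geq t_0,\ (p(t),z,y)\in\Omega,\ \norm{e_i}<1\text{ for }1\leq i<r}.
\end{align*}
This set contains the initial datum because $\varphi(t_0)=0$. Peano's theorem gives a solution. Consider a maximal one, defined on $[t_0,\omega)$. By (B2), $(t,y(t))\in\mathcal D$ on this interval. Fix $t_1\in(t_0,\omega)$ and a finite $T>t_1$, and put $I:=[t_1,\min\set{T,\omega})$. On $I$ we have $\varphi_1:=\varphi(t_1)\leq\varphi\leq1$ and $0\leq\dot\varphi\leq1$. Statements on derivatives are meant almost everywhere.

We use the following fact, which is seen by considering the first time at which the level is reached.
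\begin{itemize}
\item[$(*)$] Let $w:I\to\R$ be locally Lipschitz with $w(t_1)<c$. If $\dot w\leq0$ in a neighbourhood of each time at which $w=c$, then $w<c$ on $I$.
\end{itemize}

\textit{Step 1: $V$ is bounded on $I$.} Along the solution,
\begin{align*}
\ddt V=\partial_pV\,\dot p-\kappa\norm{\nabla_zV}^2+g(\nabla_yV,\dot y).
\end{align*}
If $r\geq2$, then $\dot y=\alpha_1+e_1/\varphi$, so
\begin{align*}
g(\nabla_yV,\dot y)\leq\varphi_1^{-1}\norm{\nabla_yV}-\kappa\norm{\nabla_yV}^2.
\end{align*}
If $r=1$, then $(t,y)$ stays in the closed funnel over $[t_0,T]$, which is compact by Lemma~\ref{lem:P}. By Assumption~\ref{ass:internal}, $\eta$ stays in a compact set too. Continuity and Assumption~\ref{ass:sign} give \eqref{eq:bounds} on $I$ for some $F,\gamma>0$. Whenever $\sigma\cos(\pi V)\geq\frac12$, it follows that
\begin{align*}
g(\nabla_yV,\dot y)\leq F\norm{\nabla_yV}-\tfrac\gamma2\kappa\norm{\nabla_yV}^2.
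\end{align*}
In both cases there is $L\geq1$ such that
\begin{align}\label{eq:Vdot}
\ddt V\leq L\big(\norm{\partial_pV}+\norm{\nabla V}\big)-\frac\kappa L\norm{\nabla V}^2\quad\text{whenever }\sigma\cos(\pi V)\geq\tfrac12.
\end{align}
The constant $L$ depends only on a bound for $\norm{\dot p}$ on $I$, together with $\varphi_1$ if $r\geq2$ and with $F,\gamma$ if $r=1$. Choose an integer $j>\max\set{L,V|_{t=t_1}}$ with $(-1)^j=\sigma$. When $V=j$, we have $\sigma\cos(\pi V)=1$, and the right-hand side of \eqref{eq:Vdot} is negative by \eqref{eq:gain}. By continuity, $(*)$ applies and gives $V<j$ on $I$.

\textit{Step 2: for $r\geq2$, the functions $k_1,\dots,k_{r-1}$ are bounded on $I$.} By Step 1 and (B1), $(p,z,y)$ stays in a compact subset of $\Omega$. Hence $\alpha_1$, $\dot z$ and $\dot y=\alpha_1+e_1/\varphi$ are bounded. Since $\alpha_1$ is a smooth function of $(p,z,y)$, the derivative $D_t\alpha_1$ is bounded as well.

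Suppose that $\alpha_1,\dots,\alpha_i$ and $D_t\alpha_i$ are bounded for some $i\leq r-1$. We have
\begin{align}\label{eq:edot}
D_te_i=\frac{\dot\varphi}\varphi e_i+\varphi\,(v_{i+1}-D_t\alpha_i),\qquad k_i\norm{e_i}^2=k_i-1.
\end{align}
If $i\leq r-2$, then $v_{i+1}=-k_ie_i+e_{i+1}/\varphi$, and so, for a constant $C$,
\begin{align*}
\tfrac12\ddt\norm{e_i}^2\leq C-\varphi_1(k_i-1).
\end{align*}
By $(*)$, $k_i$ is bounded. Then $v_{i+1}$ is bounded, and so is $D_te_i$ by \eqref{eq:edot}. Therefore $\alpha_{i+1}$ and $D_t\alpha_{i+1}=-k_iD_te_i-2k_i^2g(e_i,D_te_i)e_i$ are bounded.

By induction we reach $i=r-1$. Now all $v_i=\alpha_i+e_i/\varphi$ with $i<r$ are bounded. Thus $\xi$ stays in a compact set, and so does $\eta$ by Assumption~\ref{ass:internal}. As before, \eqref{eq:bounds} holds on $I$. Inserting $v_r=f+Bu$ into \eqref{eq:edot} gives a constant $C'$ with
\begin{align*}
\tfrac12\ddt\norm{e_{r-1}}^2\leq C'-\tfrac12\varphi_1\gamma\,(k_{r-1}-1)\quad\text{whenever }\sigma\cos(\pi k_{r-1})\geq\tfrac12.
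\end{align*}
Applying $(*)$ to $k_{r-1}$ and a large integer $c$ with $(-1)^c=\sigma$ shows that $k_{r-1}$ is bounded.

\textit{Step 3: conclusion.} On $I$, the tuple $(t,z,y,e_1,\dots,e_{r-1},\eta)$ stays in a compact set on which $t\geq t_1$, $(p(t),z,y)\in\Omega$ and all $\norm{e_i}<1$. The relations $v_i=\alpha_i+e_i/\varphi$ map this set continuously into $\mathcal O$. So the solution stays in a compact subset of $\mathcal O$, and maximality gives $\omega>T$. As $T$ was arbitrary, $\omega=\infty$. The function $V$ is bounded on $[t_0,T]$, so (B2) gives (a).

Under the hypotheses of (b), the constant $L$ can be chosen for $I=[t_1,\infty)$. Then $V$ is bounded on $[t_0,\infty)$, and (B2) gives (b). Under the hypotheses of (c), (B1) confines $(p,z,y)$ to a compact subset of $\Omega$ for all time. Step 2 then applies on $[t_1,\infty)$, with \eqref{eq:bounds} supplied by Assumption~\ref{ass:uniform}. Thus $v_1,\dots,v_{r-1}$ and $\alpha_r$ are bounded, which proves (c).
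\end{proof}

\subsection{Memoryless feedback}

For the converse statements, constant references suffice. A \textit{shrinking funnel from} $(q,\rho)\in P$ is given by $\yref\equiv q$ and a smooth non-increasing $\psi>0$ with $\psi(0)=\rho$ and $\psi(T)<\inj(q)$ for some $T>0$. A continuous time-dependent vector field on $\mathcal D$ is called \textit{forward complete} if every maximal solution, from every initial datum in $\mathcal D$, exists for all later times.

\begin{theorem}\label{thm:static}
\begin{enumerate}[(i)]
\item For each $r\geq1$ there is a memoryless controller \eqref{eq:controller}, depending only on $(M,g)$, $r$ and $\digamma$, with the following property. If Assumptions~\ref{ass:command}--\ref{ass:internal} hold and
\begin{align*}
\psi(t)\leq\cell(\yref(t))\qquad\text{for all }t\geq0,
\end{align*}
then the conclusions of Proposition~\ref{prop:closed} hold for every initial datum with $(t_0,y(t_0))\in\mathcal D$.
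\item If $(q,\rho)\in P$ and $\rho>\cell(q)$, then no shrinking funnel from $(q,\rho)$ carries a forward complete continuous time-dependent vector field. In particular, for no system $\dot y=f(t,y)+B(t,y)u$ does a continuous feedback $u(t,y)$ achieve the objective from all initial data in such a funnel.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{prop:closed} with the barrier of Proposition~\ref{prop:topological} for $\ell=0$ and the gain \eqref{eq:kappa}.

For (ii), choose $\rho'<\rho$ such that $W:=\Ball(q,\rho')$ is not a cell. Then $\rho'>\psi(T)$, so $\rho'=\psi(t_0)$ for some $t_0\in(0,T)$. Suppose that $Y$ is continuous and forward complete on $\mathcal D$. Let $K\subseteq W$ be compact, and let smooth fields $Y_k$ converge to $Y$ locally uniformly on $\mathcal D$.

For some $k$, all solutions for $Y_k$ that start in $K$ at time $t_0$ exist on $[t_0,T]$. Otherwise, for each $k$ we could pick an initial value in $K$ for which this fails, and pass to a convergent subsequence. Theorem~\ref{thm:known}(iii) would then contradict forward completeness of $Y$.

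For such a $k$, the graphs of these solutions over $[t_0,T]$ form a compact subset of $\mathcal D$. Multiply $Y_k$ by a cutoff function that equals $1$ on this set and has compact support in $\mathcal D$. Since $\psi$ is non-increasing, the resulting field has compact support in $[t_0,T]\times W$ when restricted to these times. Its flow from $t_0$ to $T$ is therefore a diffeomorphism $\Psi$ of $W$, and $\Psi(K)\subseteq\Ball(q,\psi(T))$. Hence $K$ lies in the open cell $\Psi^{-1}(\Ball(q,\psi(T)))$. By Theorem~\ref{thm:known}(i), $W$ is a cell, a contradiction.
\end{proof}

\begin{remark}
For $r=1$, trivial $H$ and funnels satisfying \eqref{eq:old}, part (i) gives the conclusions of \cite[Theorem 5.5]{KB26}, with a different feedback. The margin in that theorem is $\delta(T)=(1-\theta(T))\min_{[t_0,T]}\psi$. Under the uniformity hypotheses made there, (b) gives the constant margin $(1-\theta)\inf\psi$. The relative margin in (b) remains valid when $\inf\psi=0$.
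\end{remark}

\subsection{Feedback with memory}

\begin{theorem}\label{thm:dynamic}
\begin{enumerate}[(i)]
\item For each $r\geq1$ there is a controller \eqref{eq:controller} with $Z=\R^2$, depending only on $(M,g)$, $r$ and $\digamma$, with the following property. If Assumptions~\ref{ass:command}--\ref{ass:internal} hold and
\begin{align*}
\psi(t)\leq\con(\yref(t))\qquad\text{for all }t\geq0,
\end{align*}
then the conclusions of Proposition~\ref{prop:closed} hold for every initial datum with $(t_0,y(t_0))\in\mathcal D$ and every $z(t_0)\in\R^2$.
\item Let $(q,\rho)\in P$ with $\rho>\con(q)$. For each shrinking funnel from $(q,\rho)$ there is $t_0\in(0,T)$ such that no continuous map $\Gamma:[t_0,T]\times\Ball(q,\psi(t_0))\to M$ satisfies
\begin{align*}
\Gamma(t_0,y^0)=y^0\quad\text{and}\quad(t,\Gamma(t,y^0))\in\mathcal D\qquad\text{for all }t,y^0.
\end{align*}
Thus, for any system and any controller, if the closed-loop output depends continuously on $(t,y(t_0))$, then the objective fails for some initial output in the funnel.
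\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Proposition~\ref{prop:closed} and Proposition~\ref{prop:topological} with $\ell=2$. For (ii), choose $\rho'<\rho$ such that $W:=\Ball(q,\rho')$ is not contractible. As before, $\rho'=\psi(t_0)$ for some $t_0\in(0,T)$. A map $\Gamma$ as in the statement would be a homotopy within $W$ from the identity to a map into the contractible set $\Ball(q,\psi(T))$. Then $W$ would be contractible.
\end{proof}

This obstruction can be confined to the choice of the initial controller state. Fix a smooth $\iota:M\to(0,\infty)$ with $2\iota<\inj$. Fix also a smooth $\beta:(0,\infty)\to(0,\infty)$ with $\beta(s)\leq\min\set{s,2}$ for all $s$ and $\beta(s)=s$ for $s\leq1$. Then
\begin{align}\label{eq:b}
b(\rho,x):=\iota(x)\,\beta\Big(\frac{\rho}{m\,\iota(x)}\Big)
\end{align}
satisfies \eqref{eq:link}, and $b(\rho,x)=\rho/m$ whenever $\rho\leq m\,\iota(x)$.

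\begin{theorem}\label{thm:chain}
Let $r\geq1$ and $t_0\geq0$, and let Assumptions~\ref{ass:command}--\ref{ass:internal} hold. Choose $m\in\N$ with $m\,\iota\geq\psi(t_0)$ on the compact ball $\overline\Ball(\yref(t_0),\psi(t_0))$. Given an initial datum with $(t_0,y(t_0))\in\mathcal D$, take a path of length less than $\psi(t_0)$ from $\yref(t_0)$ to $y(t_0)$. Let $z_1(t_0),\dots,z_{m-1}(t_0)$ divide it into $m$ pieces of equal length. Then the conclusions of Proposition~\ref{prop:closed} hold for the controller \eqref{eq:controller} given by \eqref{eq:kappa}, \eqref{eq:chain} and \eqref{eq:b}.
\end{theorem}
\begin{proof}
The path exists by the definition of $d$, and it lies in $\Ball(\yref(t_0),\psi(t_0))$. At time $t_0$ we therefore have
\begin{align*}
d(z_{i-1},z_i)<\psi(t_0)/m=b(\psi(t_0),z_{i-1}),\qquad 1\leq i\leq m.
\end{align*}
Thus $(p(t_0),z(t_0),y(t_0))\in\Omega$, and Propositions~\ref{prop:chain} and~\ref{prop:closed} apply with $Q=P$.
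\end{proof}

The number $m$ is determined by the initial slice alone, and the controller is never reset. If $M$ is compact and $\psi(t_0)$ exceeds its diameter, then every initial state of \eqref{eq:plant} is covered.

\section{Example: The Heisenberg group}

On the unit sphere, $\inj=\cell=\con=\pi$. There our results show that \eqref{eq:old} is optimal up to equality, unless the controller is initialised discontinuously. The situation is different on the Heisenberg group $M=\R^3$ with the left-invariant, hence complete, metric
\begin{align*}
g=\mathrm dx_1^2+\mathrm dx_2^2+\vartheta^2,\qquad\vartheta=\mathrm dx_3-\tfrac12(x_1\,\mathrm dx_2-x_2\,\mathrm dx_1).
\end{align*}
By homogeneity, it suffices to consider the origin.

Write $w=x_1+\mathrm ix_2$. The geodesic equations say that $c=\vartheta(\dot x)$ is constant and $\ddot w=\mathrm ic\dot w$. For $c=2\pi$ and $\dot w(0)=a\in\mathbb C$, the geodesic from the origin is
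\begin{align*}
w(s)=a\,\frac{e^{2\pi\mathrm is}-1}{2\pi\mathrm i},\qquad x_3(s)=2\pi s+\abs a^2\,\frac{2\pi s-\sin(2\pi s)}{8\pi^2}.
\end{align*}
Its speed is $(4\pi^2+\abs a^2)^{1/2}$, and its position at $s=1$ depends only on $\abs a$. So every ball of radius greater than $2\pi$ contains distinct geodesics from its centre to a common point. Hence $\inj\leq2\pi$, and such balls are covered by neither \cite{KB26} nor \cite{K26}.

Now consider the dilations $\Delta_\lambda(x)=(\lambda x_1,\lambda x_2,\lambda^2x_3)$. For $0<\lambda\leq1$,
\begin{align*}
\Delta_\lambda^*g=\lambda^2(\mathrm dx_1^2+\mathrm dx_2^2)+\lambda^4\vartheta^2\leq\lambda^2g,
\end{align*}
so $d(0,\Delta_\lambda x)\leq\lambda\,d(0,x)$. For every $\rho>0$, the generator of the flow $\Delta_{e^{-t}}$ is therefore forward complete on the shrinking funnel with $\psi(t)=\rho e^{-t}$. Theorem~\ref{thm:static}(ii) gives $\cell=\infty$. By Theorem~\ref{thm:static}(i), for each $r$ and $\digamma$, one memoryless feedback serves all locally Lipschitz references and all positive locally Lipschitz radii, for all systems satisfying Assumptions~\ref{ass:sign} and~\ref{ass:internal}.

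\section{Conclusion and outlook}

Under Assumptions~\ref{ass:command}--\ref{ass:internal}, the admissible size of a Riemannian funnel is governed by the topology of the balls around the reference. Memoryless feedback reaches the cell radius for every relative degree, and this is sharp for relative degree one. Continuously initialised dynamic feedback reaches exactly the contractibility radius. Larger funnels are handled by a chain of auxiliary points, placed once at the initial time.

For $r\geq2$, our results locate the sharp bound for smooth memoryless feedback between $\cell$ and $\con$. These radii agree for $n\leq2$; we do not know whether they can differ in higher dimensions. Unlike the chain barrier, the barriers of Proposition~\ref{prop:topological} are not given in closed form, and formulas for specific manifolds would be useful. Finally, all our controllers use the output derivatives $v_1,\dots,v_{r-1}$, and we have not addressed feedback from the output alone.

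\end{document}
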